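# Half of Lagrange: Sharp Thresholds and Exact Loss Curves for Approximate Coded Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrange coded computing evaluates a degree-$D$ polynomial on $K$ inputs exactly from any $D(K-1)+1$ worker responses. The learning-theoretic framework of Moradi, Tahmasebi and Maddah-Ali replaces exact recovery by a mean squared loss. We ask how the smallest possible loss depends on the number of responses, and find that a sharp threshold survives, at half the Lagrange value. For large $K$ and $D$, over the complex numbers, $(1/2+\gamma)DK$ responses give loss $e^{-\Omega(D)}$ on every real batch in the unit ball. With $(1/2-\gamma)DK$ responses and enough stragglers, every encoder and decoder fails on an orthonormal batch. In real arithmetic, $(3/4+\gamma)DK$ responses suffice.

The converse comes from a renewal inequality that holds for every dot-product kernel. For orthonormal batches, it identifies the optimal worst-input loss of symmetric schemes as a mixture of Irwin–Hall tails. Over all schemes, it gives the exact error exponent for geometrically decaying kernel coefficients and the exact leading constant for power laws.

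## 1 Introduction

Coded computing protects a distributed computation against slow workers, called *stragglers*. A master node encodes $K$ inputs into $N$ points, each worker evaluates a function $f$ at one point, and the master decodes from the responses that arrive.

For polynomials of degree $D$, Lagrange coded computing (LCC) [5] recovers all outputs from any $D(K-1)+1$ responses. It gives no guarantee below that number. The LeTCC framework [1] instead measures the mean squared error of the outputs, which makes sense for any number of responses. With $S$ stragglers, its spline construction has loss $O(S^3N^{-3})$ on a fixed batch [1, 2]. This bound does not vanish when a constant fraction of the workers straggle, and it comes with no converse.

Appendix D of [1] also runs LCC *below* its threshold, by fitting a polynomial of lower degree, and observes poor accuracy. That experiment suggests the following question.

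> **Objective:** Determine how small the end-to-end loss can be when there are too few responses for exact recovery, allowing arbitrary encoders and decoders.

In [1], the encoder and decoder lie in a reproducing kernel Hilbert space (RKHS). We leave both unrestricted and place $f$ in an RKHS.

**Contributions:**

- We prove a converse for all schemes, including nonlinear and data-dependent ones. It bounds the loss from below by the tail of a renewal process (Theorem 2).
- We show that the approximate recovery threshold is asymptotically $DK/2$ over $\mathbb C$, and at most $3DK/4$ over $\mathbb R$ (Theorem 3).
- For orthonormal batches, we find the entire optimal loss curve of symmetric schemes (Corollary 1) and sharp convergence rates over all schemes (Theorem 4).

## 2 Preliminaries and Problem Definition

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\mathrm i=\sqrt{-1}$. Inner products are linear in the first argument, and logarithms are natural. The random variable $U$ is uniform on $[0,1]$. Independent copies of a random variable $T$ are denoted by $T^{(1)},T^{(2)},\dots$.

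### 2.2 Problem Setting

The master holds a batch $x_1,\dots,x_K$ in the unit ball of $\mathbb R^d$. Of its $N$ workers, $S<N$ straggle. Put
$$n=N-S,\qquad r=n/K,$$
so that $r$ is the number of responses per input. Computation is noiseless.

Fix $\kappa(t)=\sum_{j\ge0}a_jt^j$ with $a_j\ge0$ and $\kappa(1)=1$. For $z\in\mathbb C^d$ with $\kappa(\|z\|^2)<\infty$, let
$$\phi(z)=\bigoplus_{j\ge0}\sqrt{a_j}\,z^{\otimes j}.$$
The RKHS $\mathcal H_\kappa$ consists of the functions $f=\langle\phi(\cdot),\theta\rangle$, with $\|f\|$ the least possible $\|\theta\|$. For example, $\kappa(t)=t^D$ gives homogeneous polynomials with the Frobenius norm of the symmetric coefficient tensor. On the real unit sphere, $\kappa(t)=e^{s(t-1)}$ gives the Gaussian kernel.

A *scheme* is any list of coded points $\tilde x_1,\dots,\tilde x_N$ in the domain of $\phi$. It may depend on the batch and on $\kappa$, but not on $f$. A scheme is *real* if all its points lie in $\mathbb R^d$. It is *symmetric* if, for all $k,l$, some unitary map sends $x_k$ to $x_l$ and permutes the coded points.

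## 3 Proposed Framework

The basic construction, which we call the *Fourier scheme*, has a small parameter $\delta>0$. Let $\omega=e^{2\pi\mathrm i/K}$.

1. **Encoding Layer:** The master forms
$$u(w)=\sum_{j=0}^{K-1}y_jw^j,\qquad y_j=\frac1K\sum_{k=1}^K\omega^{-jk}x_k,$$
so that $u(\omega^k)=x_k$. Worker $i$ receives $\tilde x_i=u(\delta e^{2\pi\mathrm i\, i/N})$.
2. **Computing Layer:** Worker $i$ returns $f(\tilde x_i)$ unless it straggles.
3. **Decoding Layer:** The master evaluates the minimum-norm interpolant of the responses at each $x_k$.

As $\delta\to0$, any $n$ responses reveal the first $n$ Taylor coefficients of $f\circ u$. For an orthonormal batch and $\kappa(t)=t^D$, the coefficients that matter lie near index $D(K-1)/2$. LCC also pays for the upper half of the range, which carries almost no energy.

For general batches, we build curves through small groups of inputs and join them into one encoder (Appendix B.3).

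### 3.1 Objective

For a set $F\subseteq[N]$ of responding workers, define
$$
\begin{aligned}
v_k(F)&=\operatorname{dist}^2\big(\phi(x_k),\operatorname{span}\{\phi(\tilde x_i):i\in F\}\big)\\
&=\max\big\{|f(x_k)|^2:\ \|f\|\le1,\ f(\tilde x_i)=0\text{ for }i\in F\big\}.
\end{aligned}\tag{1}
$$
Minimum-norm interpolation has worst-case squared error $v_k(F)$ at $x_k$ over the unit ball of $\mathcal H_\kappa$. No decoder does better, because a maximizer in (1) and its negative produce the same responses. The number $v_k(F)$ is also the posterior variance of $f(x_k)$ under the complex Gaussian process with covariance $\kappa(\langle x,y\rangle)$. For real schemes, both interpretations remain valid with real $f$.

We study
$$\mathcal R=\max_{|F|=n}\frac1K\sum_{k=1}^Kv_k(F),\qquad \mathcal R_{\max}=\max_{|F|=n}\max_k v_k(F).$$
The first is the loss of [1], averaged over the Gaussian process, for the best decoder and the worst straggler distribution. The second guarantees accuracy on every input. We have $\mathcal R\le\mathcal R_{\max}\le1$, and ignoring all responses gives loss $1$.

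## 4 Main Results

For a random variable $T\in[0,1]$ and $\rho>0$, put
$$\Psi(T,\rho)=\sum_{j\ge0}a_j\,\mathbb P\big(T^{(1)}+\dots+T^{(j)}\ge\rho\big).$$
Thus $\Psi(U,\cdot)$ is a mixture of Irwin–Hall tails.

**Achievability:**

**Theorem 1 (Loss of the Fourier scheme).** *Let the batch be orthonormal, and let $I$ be uniform on $\{0,\dots,K-1\}$. For every $\kappa$, $N$ and $S$,*
$$\limsup_{\delta\to0}\mathcal R_{\max}\le\sum_j a_j\,\mathbb P\big(I^{(1)}+\dots+I^{(j)}\ge n\big)\le\Psi(U,r).$$

The proof is in Appendix B.1.

**Converse:** Every scheme obeys a lower bound of the same form.

**Theorem 2 (Renewal converse).** *Fix an orthonormal batch, any scheme, and $\epsilon=1/m$ with $m\ge2$ an integer. There are random variables $T_1,\dots,T_K\in[0,1]$ satisfying*
$$\frac1K\sum_{k=1}^K\mathbb P(T_k\ge t)\ge1-t-2\epsilon\qquad(0\le t\le1)\tag{2}$$
*with the following property. Let $0<b\le S$ and $\rho=(1+\epsilon)(n+b)/K+\epsilon$. For every $A\subseteq[K]$ with $|A|\le\epsilon^4b/\rho$, some set $F$ of $n$ workers satisfies*
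$$v_k(F)\ge\Psi(T_k,\rho)\qquad\text{for all }k\in A.$$
*If the scheme is symmetric, all the $T_k$ have the same law.*

**Corollary 1 (Exact loss curve).** *Fix $\kappa$, and let $K,S\to\infty$ with $r\to r_0\in(0,\infty)$. Every sequence of symmetric schemes on orthonormal batches satisfies*
$$\liminf\mathcal R_{\max}\ge\Psi(U,r_0).$$
*When $K$ divides $N$, the Fourier scheme is symmetric, and it attains this value if $\delta\to0$ sufficiently fast.*

Both statements are proved in Appendix B.2. In the corollary, $S$ may grow arbitrarily slowly.

**Recovery Threshold:** The remaining results assume no symmetry.

**Theorem 3 (Half of the Lagrange threshold).** *For each $\gamma\in(0,1/2)$ there are $c,C>0$, depending only on $\gamma$, such that the following hold for all $K,D\ge C$.*

*(i) If $\deg\kappa\le D$ and $n\ge(1/2+\gamma)DK$, every batch has a scheme with $\mathcal R_{\max}\le e^{-cD}$.*

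*(ii) If $\deg\kappa\le D$ and $n\ge(3/4+\gamma)DK$, every batch has a real scheme with $\mathcal R_{\max}\le e^{-cD}$.*

*(iii) If $\kappa(t)=t^D$, $n\le(1/2-\gamma)DK$ and $S\ge CD$, every scheme on an orthonormal batch has*
$$\mathcal R_{\max}\ge1-e^{-cD},\qquad \mathcal R\ge c\min\{1,S/(DK)\}.$$

See Appendix B.3 for the proof. Parts (i) and (ii) hold in every dimension and for any number of stragglers. Part (iii) needs $S=\Omega(D)$, since replication is exact when $N\ge K(S+1)$.

**Convergence Rate:** Let $\mathcal R^*$ and $\mathcal R^*_{\max}$ be the infima of the two losses over all schemes on an orthonormal batch.

**Theorem 4 (Sharp rates).** *Fix $\kappa$ and $p\in(0,1)$, and let $K,r\to\infty$ with $S\ge pN$.*

*(i) If $a_j^{1/j}\to1/Q$ with $1<Q<\infty$, then $\mathcal R^*$ and $\mathcal R^*_{\max}$ both equal $e^{-(\tau+o(1))r}$, where $\tau>0$ solves*
$$\frac{e^\tau-1}{\tau}=Q.$$

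*(ii) If $\sum_{j\ge y}a_j\sim\alpha y^{-s}$ with $\alpha,s>0$, then $\mathcal R^*_{\max}\sim\alpha(2r)^{-s}$.*

The proof is in Appendix B.4.

## 5 Comparison with Lagrange Coded Computing

One experiment in [1] uses $K=10$ and $D=15$, for which LCC needs $136$ responses. For an orthonormal batch of this size, Theorem 1 bounds the loss by the probability that fifteen random decimal digits sum to at least $n$. By symmetry, this is $1/2$ at $n=68$. Replacing each digit $I$ by $9-I$ and counting nonnegative solutions bounds it by $\binom{150-n}{15}10^{-15}$.

| Responses $n$ | 68 | 100 | 110 | 120 | 136 |
|---|---|---|---|---|---|
| Bound on $\mathcal R^*_{\max}$ | $1/2$ | $2.3\cdot10^{-3}$ | $4.1\cdot10^{-5}$ | $1.6\cdot10^{-7}$ | $0$ |

For non-polynomial $f$, the LCC count suggests keeping the Taylor terms of degree up to $r$. Even if the discarded terms caused no interference, this would leave a loss of about $\sum_{j>r}a_j$. The optimum in Theorem 4 is better: the exponent satisfies $\tau>\log Q$ in part (i), and the loss is smaller by a factor $2^s$ in part (ii).

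## 6 Related Work

Yu et al. [5] show that exact recovery with fixed linear encoding and decoding requires $N\ge\min\{K(S+1),D(K-1)+S+1\}$. Rudow, Rashmi and Guruswami [8] allow arbitrary data-dependent queries, as we do, and save workers when the inputs are linearly dependent. Theorem 3 needs no such dependence.

For general functions, Berrut coded computing [4] and LeTCC with its extensions [1–3] give polynomially decaying upper bounds for particular constructions. They assume only two bounded derivatives, so they cover functions outside our classes.

The closest precedent is the work of Jeong, Devulapalli, Cadambe and Calmon [7]. They reduce the MatDot threshold for a single matrix product from $2m-1$ to $m$ by moving the evaluation points toward zero. We borrow this device, which is related to Bini's approximate bilinear algorithms [9]. MatDot needs only one middle coefficient, whereas each of our outputs depends on all the coefficients. The Fourier encoder is that of analog LCC [6], without masking and with very different radii for the two sets of nodes. Its analysis below the exact threshold, the constructions for general batches, and the converse are new to the best of our knowledge.

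Three proof ideas also have predecessors. Lemma 1 is a variant of Talagrand's one-sided inequalities for product measures, and uses his induction [10]. Lemma 2 is a quantitative form of the usual argument, by products of linear forms, for independence of tensor powers; see [11] for exact results of Kruskal type. Lemma 4 chooses nodes by electrostatic equilibrium in the manner of Stieltjes. Connections between such equilibria and scalar Blaschke products appear in [12].

## 7 Conclusions and Future Work

Passing from exact recovery to a squared loss halves the recovery threshold over $\mathbb C$ and lowers it by at least a quarter over $\mathbb R$. Three questions remain open.

First, we locate the real threshold only between $DK/2$ and $3DK/4$. This is the relevant comparison when $f$ is known to be real, since a complex response then carries two real numbers. Second, Corollary 1 assumes symmetry, and we do not know whether that is necessary. Third, our constructions use nearly degenerate evaluation points and require high precision. The converses remain valid with noisy workers, but the achievability results are proved only for noiseless computation.

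## Appendix A. Preliminaries

We use Hoeffding's inequalities [13]. If $X\in[0,1]$, then $\mathbb Ee^{sX}\le e^{s\mathbb EX+s^2/8}$. A sum of $j$ independent such variables deviates from its mean by $y$ or more, in a given direction, with probability at most $e^{-2y^2/j}$.

### A.1 Deleting workers

Let $X_p\subseteq[N]$ contain each element independently with probability $p$. Let $\mathcal D$ be a nonempty family of subsets of $[N]$ that is closed under taking subsets. Write $\operatorname{del}(G)$ for the least number of elements whose removal puts $G$ in $\mathcal D$.

**Lemma 1.** *If $\lambda\ge1$ and $0\le\lambda p'\le p<1$, then*
$$\mathbb E\,\lambda^{\operatorname{del}(X_{p'})}\le\frac1{\mathbb P(X_p\in\mathcal D)}.$$

*Proof.* We induct on $N$; the case $N=0$ is trivial. Let $\mathcal D_0$ and $\mathcal D_1$ consist of the sets $G\subseteq[N-1]$ with $G\in\mathcal D$ and with $G\cup\{N\}\in\mathcal D$, respectively. Their probabilities at density $p$ satisfy $\pi_0\ge\pi_1$ and $\pi_0>0$. Put $y=\pi_1/\pi_0$.

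If the random set contains $N$, we may either keep $N$ and move into $\mathcal D_1$, or delete $N$ and move into $\mathcal D_0$. Hence, with $\mu=\min\{1/y,\lambda\}$,
$$
\mathbb E\lambda^{\operatorname{del}(X_{p'})}
\overset{(a)}{\le}\frac{1+p'(\mu-1)}{\pi_0}
\overset{(b)}{\le}\frac{1+p(1-y)}{\pi_0}
\le\frac1{\pi_0(1-p(1-y))}.
$$
Here (a) is the induction hypothesis, and (b) uses $\mu-1=\mu(1-1/\mu)\le\lambda(1-y)$. The last denominator equals $\mathbb P(X_p\in\mathcal D)$. ∎

### A.2 Tensor powers and renewal processes

**Lemma 2.** *Let $x$ be a unit vector, let $B_1,\dots,B_L$ be finite sets of vectors, and let $T$ be a nonnegative integer random variable. Suppose that*
$$\operatorname{dist}^2\big(x,\operatorname{span}(B_{s+1}\cup\dots\cup B_{s+i})\big)\ge\mathbb P(T\ge i)$$
*whenever $0\le s<s+i\le L$. Then, for every $j\ge0$,*
$$\operatorname{dist}^2\big(x^{\otimes j},\operatorname{span}\{z^{\otimes j}:z\in B_1\cup\dots\cup B_L\}\big)\ge\mathbb P\big(T^{(1)}+\dots+T^{(j)}\ge L\big).$$

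*Proof.* We induct on $j$, for all $L\ge0$ at once. The cases $L=0$ and $j=0$ are immediate. For $0\le i\le L$, let
$$V_i=\operatorname{span}(B_1\cup\dots\cup B_i),\qquad W_i=\operatorname{span}\{z^{\otimes(j-1)}:z\in B_{i+1}\cup\dots\cup B_L\}.$$
Put $H_i=V_{i+1}\cap V_i^\perp$ for $i<L$, and $H_L=V_L^\perp$.

The spaces $H_i\otimes W_i^\perp$ are mutually orthogonal. Each is also orthogonal to every $z^{\otimes j}$ with $z\in B_s$: if $s\le i$ then $z\perp H_i$, and if $s>i$ then $z^{\otimes(j-1)}\in W_i$. Projecting $x^{\otimes j}$ onto these spaces and applying the induction hypothesis bounds the squared distance from below by
$$\sum_{i=0}^L\|P_{H_i}x\|^2\;\mathbb P\big(i+T^{(2)}+\dots+T^{(j)}\ge L\big).$$
The weights sum to $1$, and their sum from index $i$ onward is $\operatorname{dist}^2(x,V_i)\ge\mathbb P(T\ge i)$. They therefore stochastically dominate $\min\{T,L\}$. The displayed probability is nondecreasing in $i$, which proves the claim. ∎

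## Appendix B. Proof of Theorems

### B.1 Proof of Theorem 1

The vectors $y_0,\dots,y_{K-1}$ are orthogonal, each with squared norm $1/K$. For $|w|\le1$ we have $\phi(u(w))=\sum_{m\ge0}\Phi_mw^m$, where
$$\Phi_m=\bigoplus_j\sqrt{a_j}\sum_{i_1+\dots+i_j=m}y_{i_1}\otimes\dots\otimes y_{i_j}.$$
The $\Phi_m$ are orthogonal, and
$$\|\Phi_m\|^2=\sum_ja_j\,\mathbb P\big(I^{(1)}+\dots+I^{(j)}=m\big).$$

Fix $F$ with $|F|=n$. For $m<n$, take the divided difference of the holomorphic map $\phi\circ u$ at $m+1$ responding nodes. It lies in $\operatorname{span}\{\phi(\tilde x_i):i\in F\}$ and tends to $\Phi_m$ as $\delta\to0$. Since $\phi(x_k)=\sum_m\Phi_m\omega^{km}$,
$$\limsup_{\delta\to0}v_k(F)\le\sum_{m\ge n}\|\Phi_m\|^2.$$
There are finitely many pairs $(k,F)$, so the first inequality follows. The coupling $I=\lfloor KU\rfloor$ gives the second. ∎

### B.2 Proof of Theorem 2 and Corollary 1

**The variables $T_k$.** Let $\Delta_k(G)=\operatorname{dist}^2(x_k,\operatorname{span}\{\tilde x_i:i\in G\})$. The projection onto this span has trace at most $|G|$, and the batch is orthonormal. Therefore
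$$\sum_k(1-\Delta_k(G))\le|G|.\tag{3}$$
For $i\in[m]$, put $p_i=\min\{1,iK/(mN)\}$ and $\bar\Delta_k(i)=\mathbb E\Delta_k(X_{p_i})$. The latter is nonincreasing in $i$. We may thus define $T_k\in\{0,1/m,\dots,1\}$ by
$$\mathbb P(T_k\ge i/m)=\big(\bar\Delta_k(i)-\epsilon\big)_+\qquad(i\in[m]).$$
By (3), the average of $\bar\Delta_k(i)$ over $k$ is at least $1-i/m$. Taking $i=\lceil mt\rceil$ gives (2). For a symmetric scheme, $\bar\Delta_k$ does not depend on $k$.

Consider the family
$$\mathcal D_{k,i}=\{G:\Delta_k(G)\ge\bar\Delta_k(i)-\epsilon\}.$$
It is closed under taking subsets. Since $0\le\Delta_k\le1$, we have $\mathbb P(X_{p_i}\in\mathcal D_{k,i})\ge\epsilon$. If $p_i=1$, the family contains every set.

**The straggler pattern.** Let $L=\lceil(m+1)(n+b)/K\rceil$, so that $L\le m\rho$. Assign each worker independently to at most one of $L$ blocks, choosing each block with probability $q=(n+b)/(LN)$. This is possible because $n+b\le N$. The expected number of assigned workers is $n+b$.

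A union of $i\le m$ consecutive blocks is distributed as $X_{iq}$, and $(1+\epsilon)iq\le iK/(mN)$. If $p_i<1$, Lemma 1 and Jensen's inequality show that the expected number of deletions needed to put this union in $\mathcal D_{k,i}$ is at most
$$\frac{\log m}{\log(1+1/m)}\le(m+1)\log m\le m^2.$$
If $p_i=1$, no deletion is needed.

There are at most $Lm\le\rho m^2$ such unions. Choose a smallest deletion set for each union and each $k\in A$, and delete all the chosen workers. The expected number deleted is at most $|A|\rho m^4\le b$. Hence some outcome leaves at least $n$ assigned workers.

For every $k\in A$, the remaining blocks satisfy the hypothesis of Lemma 2 with $x=x_k$ and $T=mT_k$. Let $F$ consist of any $n$ remaining workers; discarding the others only increases distances. The span of the $\phi(\tilde x_i)$ is contained in the direct sum of the spans of their homogeneous components. Thus
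$$v_k(F)\ge\sum_ja_j\,\mathbb P\big(m(T_k^{(1)}+\dots+T_k^{(j)})\ge L\big)\ge\Psi(T_k,\rho).$$
This proves Theorem 2. ∎

**Proof of Corollary 1.** Fix $\epsilon$ and take $b=\min\{S,\epsilon K\}$. Eventually a singleton $A$ is allowed, and $\rho\le r_0+O(\epsilon)$. By symmetry and (2), each $T_k$ stochastically dominates $(U-2\epsilon)_+$. Therefore
$$\liminf\mathcal R_{\max}\ge\Psi\big((U-2\epsilon)_+,\,r_0+O(\epsilon)\big).$$
Nonempty sums of uniform variables have no atoms, so dominated convergence gives the limit $\Psi(U,r_0)$ as $\epsilon\to0$.

The unitary cyclic shift $x_k\mapsto x_{k+1}$ sends $u(w)$ to $u(\omega w)$. The Fourier scheme is therefore symmetric when $K$ divides $N$, and Theorem 1 gives the matching upper bound. ∎

### B.3 Proof of Theorem 3

If $\deg\kappa\le D$ and $\|f\|\le1$, then
$$|f(z)|\le\|\phi(z)\|\le\max\{1,\|z\|\}^D.\tag{4}$$
The next lemma combines several curves into one scheme for which only the total number of responses matters.

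**Lemma 3 (Joining curves).** *Let $\deg\kappa\le D$. Let $u_1,\dots,u_M$ be polynomial curves, and let $J_1,\dots,J_M$ be positive integers with*
$$n\ge D(M-1)+\sum_iJ_i.$$
*There are schemes indexed by $\delta>0$, real if the curves have real coefficients, such that for every $k$ and every $F$ of size $n$,*
$$\limsup_{\delta\to0}v_k(F)\le\max\big\{|f(x_k)|^2:\|f\|\le1,\ f(u_i(w))=O(w^{J_i})\text{ at }0\text{ for all }i\big\}.$$

*Proof.* Let $\ell_1,\dots,\ell_M$ be the Lagrange basis at the nodes $1,\dots,M$. Put $\delta_i=\delta^{1/J_i}$ and
$$u^\delta(t)=\sum_{i=1}^M\ell_i(t)\,u_i\Big(\frac{\delta_i}{t-i}\Big).$$
The coded points are the values of $u^\delta$ at $N$ fixed distinct real nodes outside $[M]$.

Let $f_\delta$ attain the maximum in (1). Since $\mathcal H_\kappa$ is finite-dimensional, we may pass to a subsequence that realizes the limit superior and along which $f_\delta\to f$. Write $f(u_i(w))=\sum_jc_{ij}w^j$. It suffices to show that $c_{ij}=0$ for $j<J_i$.

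The rational function $h_\delta=f_\delta\circ u^\delta$ has the form
$$h_\delta(t)=P_\delta(t)+\sum_i\sum_{j\ge1}\xi_{ij}(t-i)^{-j},\qquad\deg P_\delta\le D(M-1),$$
with a number of terms bounded independently of $\delta$. On $|w|=1$, we have $u^\delta(i+\delta_i/w)\to u_i(w)$ uniformly. Comparing coefficients of $w^j$ gives
$$\xi_{ij}=\delta_i^{\,j}\big(c_{ij}+o(1)\big)\qquad(j\ge1).\tag{5}$$
In particular, $\xi_{ij}=O(\delta)$ for $j\ge J_i$.

Remove these terms from $h_\delta$. What remains has denominator $\prod_i(t-i)^{J_i-1}$ and a numerator of degree at most $D(M-1)+\sum_i(J_i-1)<n$. It is $O(\delta)$ at the $n$ responding nodes, because $h_\delta$ vanishes there. By interpolation at these fixed nodes, all its coefficients are $O(\delta)$.

For $1\le j<J_i$ we have $\delta=o(\delta_i^{\,j})$, so (5) forces $c_{ij}=0$. Finally, $h_\delta(t)\to0$ for each $t\notin[M]$. Hence the polynomial $f\big(\sum_i\ell_i(t)u_i(0)\big)$ vanishes identically, and setting $t=i$ gives $c_{i0}=0$. ∎

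The following lemma supplies the constant $1/2$ for inputs that need not be orthogonal.

**Lemma 4 (Equilibrium curves).** *Let $x_1,\dots,x_g$ be distinct real unit vectors, with $g\ge2$. There are $t>0$, distinct points $w_k$, and a map $\psi$ holomorphic near the closed unit disc, such that*
$$\psi(w_k)=x_k,\qquad|w_k|\le e^{-t},\qquad\max_{|w|\le1}\|\psi(w)\|<e^{(g/2+1)t}.\tag{6}$$

*Proof.* **Weights and nodes.** Put $E_{kl}=1-\langle x_k,x_l\rangle$. This symmetric matrix has zero diagonal and positive off-diagonal entries. By Perron–Frobenius, $E\mu=2\Lambda\mu$ for a positive vector $\mu$ and some $\Lambda>0$. Since $E\preceq\mathbf 1\mathbf 1^T$, we have $\Lambda\le g/2$.

Choose $\zeta_k=e^{\mathrm i\varphi_k}$ to maximize $\sum_{k<l}\mu_k\mu_lE_{kl}\log|\zeta_k-\zeta_l|$. These nodes are distinct, and stationarity gives
$$\sum_{l\ne k}\mu_lE_{kl}\cot\frac{\varphi_k-\varphi_l}2=0\qquad(k\in[g]).\tag{7}$$
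Define
$$u(w)=\frac{Y(w)}{Z(w)},\qquad Y(w)=\sum_k\frac{\mu_kx_k}{1-w\bar\zeta_k},\qquad Z(w)=\sum_k\frac{\mu_k}{1-w\bar\zeta_k}.$$
On the closed disc, away from the nodes, $\operatorname{Re}Z\ge\frac12\sum_k\mu_k$. Thus $u$ is holomorphic near the closed disc, with $u(\zeta_k)=x_k$.

**The circle maps into the sphere.** Let $w=e^{\mathrm i\varphi}$ not be a node, and put $\sigma_k=\cot\frac{\varphi-\varphi_k}2$. Then $(1-w\bar\zeta_k)^{-1}=(1+\mathrm i\sigma_k)/2$, so
$$
\begin{aligned}
4\big(|Z|^2-\|Y\|^2\big)&\overset{(a)}{=}\sum_{k\ne l}\mu_k\mu_lE_{kl}(1+\sigma_k\sigma_l)\\
&\overset{(b)}{=}\sum_{k\ne l}\mu_k\mu_lE_{kl}(\sigma_k-\sigma_l)\cot\frac{\varphi_k-\varphi_l}2\overset{(c)}{=}0.
\end{aligned}
$$
Here (a) uses that $E$ is real and symmetric, (b) is the cotangent subtraction formula, and (c) follows from (7). Hence $\|u\|=1$ on the circle.

**Radial growth.** For $|w|=1$, let $\lambda(w)=\operatorname{Re}\langle wu'(w),u(w)\rangle$, the radial derivative of $\log\|u\|$. This function is real-analytic. It is positive by Hopf's boundary lemma, because $\|u\|^2$ is subharmonic and $\|u(0)\|<1$. As $w\to\zeta_k$,
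$$\frac{1-\langle u(w),x_k\rangle}{1-w\bar\zeta_k}\longrightarrow\frac1{\mu_k}\sum_{l\ne k}\frac{\mu_lE_{kl}}{1-\zeta_k\bar\zeta_l}=\Lambda,$$
by (7) and $E\mu=2\Lambda\mu$. Therefore $\lambda(\zeta_k)=\Lambda$.

**Reparametrization.** Choose $h$ holomorphic near the closed disc with $\operatorname{Re}h=1/\lambda$ on the circle. For small $s>0$, set $\psi(w)=u(we^{sh(w)})$. Since $\log\|u\|$ vanishes on the circle, $\log\|\psi\|=s+O(s^2)$ there, uniformly.

The implicit function theorem gives $w_k$ near $\zeta_k$ with $w_ke^{sh(w_k)}=\zeta_k$ and $\log|w_k|=-s/\Lambda+O(s^2)$. Put $t=-\max_k\log|w_k|$. By the maximum principle, $\log\|\psi\|\le\Lambda t+O(t^2)$ on the disc. This proves (6) for small $s$. ∎

For parts (i) and (ii), append one real coordinate to make every input a unit vector. We construct curves for the lifted batch and then drop that coordinate, which does not increase norms.

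**Proof of (i).** Fix an integer $g\ge8/\gamma$ and a small $\eta=\eta(g)$. Call a group of $g$ inputs *tight* if it lies within distance $\eta$ of a unit vector. Call it *separated* if all its pairwise distances are at least $\eta$. We claim that both kinds of group admit a *polynomial* curve satisfying (6) with $t\ge t_0(g)>0$.

For a tight group, interpolate at $w_k=e^{-1+2\pi\mathrm ik/g}$. The interpolant has norm at most $1+O_g(\eta)$ on the disc. Choose $\eta$ to make this less than $e$, and take $t=1$.

A separated group is the image, under a linear contraction, of a configuration in $\mathbb R^g$ with the same Gram matrix. These configurations form a compact set. Apply Lemma 4 to one of them. Since the norm bound in (6) is strict, we may truncate the Taylor series of $\psi$ and add a small Lagrange correction at the $w_k$. This gives polynomial curves, with the same $t$, for all configurations in a neighborhood. A finite subcover proves the claim.

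Any $g^2$ inputs contain a tight or a separated group. Indeed, a maximal $\eta$-separated subset either has at least $g$ elements, or provides fewer than $g$ balls of radius $\eta$ that cover all $g^2$ inputs. We can therefore partition the batch into at most $K/g$ such groups and fewer than $g^2$ singletons.

Apply Lemma 3 with $J=\lceil(g/2+2)D\rceil$ for each group, and with a constant curve and $J=1$ for each singleton. For large $K$, the required number of responses is at most
$$\frac Kg\Big(\frac g2+4\Big)D+g^2(D+1)\le\Big(\frac12+\gamma\Big)DK.$$
A function admitted in the maximum of Lemma 3 vanishes at the singletons. At every other input, (4), (6) and the Schwarz lemma give
$$|f(x_k)|\le e^{(g/2+1)tD}\,|w_k|^J\le e^{-t_0D}.$$
Thus $\mathcal R_{\max}\le e^{-t_0D}$ for small $\delta$. ∎

**Proof of (ii).** Duplicate an input if necessary, so that the batch has even size $K'\le K+1$. For a pair $x,x'$, use the real line
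$$u(w)=\frac{x+x'}2+w\,\frac{x-x'}2.$$
It passes through the pair at $w=\pm1$. It also satisfies $\|u(w)\|^2=1-\lambda+\lambda|w|^2$, where $\lambda=(1-\langle x,x'\rangle)/2\in[0,1]$.

Since $\|\sum_kx_k\|^2\ge0$, the average inner product over distinct indices is at least $-1/(K'-1)$. Some perfect matching therefore has $\sum_i\lambda_i\le K'/4+1/2$.

Apply Lemma 3 to its $K'/2$ lines, with $J_i=\lceil(\lambda_i+\gamma/2)D\rceil$. For large $K$ and $D$, the required number of responses is at most
$$\Big(\frac34+\frac\gamma4+\frac1{2D}\Big)DK'\le\Big(\frac34+\gamma\Big)DK.$$
For $f$ admitted in Lemma 3 and $x$ in pair $i$,
$$|f(x)|^2\overset{(a)}{\le}(1-\lambda_i+\lambda_ie^{2\gamma})^De^{-2\gamma J_i}\overset{(b)}{\le}e^{-\gamma^2D/2}.$$
Here (a) combines (4) with the Schwarz lemma on $|w|\le e^\gamma$, and (b) is Hoeffding's bound for a Bernoulli variable. Taking $\delta$ small completes the proof. ∎

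**Proof of (iii).** Apply Theorem 2 with a fixed $\epsilon\le\gamma/16$ and $b=\min\{S,\epsilon DK\}$. Then $\rho\le(1/2-\gamma/2)D$.

Integrating (2) shows that the average of $\mathbb ET_k$ is at least $1/2-2\epsilon$. Hence at least $\gamma K/8$ indices satisfy $\mathbb ET_k\ge1/2-\gamma/4$. For each of them, Hoeffding's inequality gives
$$\Psi(T_k,\rho)\ge1-e^{-\gamma^2D/8}.$$
Let $A$ consist of $\min\{\lceil\gamma K/8\rceil,\lfloor\epsilon^4b/D\rfloor\}$ such indices. If $C\ge\epsilon^{-5}$, then $A$ is nonempty and $|A|/K\ge c'\min\{1,S/(DK)\}$, with $c'>0$ depending only on $\gamma$. Theorem 2 now gives both bounds. ∎

### B.4 Proof of Theorem 4

For both lower bounds, apply Theorem 2 with a fixed small $\epsilon\le p$ and $b=\epsilon n\le S$. Then $\rho=(1+\epsilon)^2r+\epsilon$. For $r\ge1$, every set $A$ of size at most $\epsilon^5K/3$ is allowed.

**Proof of (i).** For $0<\lambda<\tau$, Markov's inequality gives
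$$\Psi(U,r)\le e^{-\lambda r}\,\kappa\Big(\frac{e^\lambda-1}\lambda\Big).$$
The last factor is finite, since its argument is less than $Q$. Theorem 1 gives the upper bound.

Now let $\lambda>\tau$. Choose $\theta<1/Q$ and $\epsilon$ so that $\theta e^{-2\lambda\epsilon}(e^\lambda-1)/\lambda>1$. By (2),
$$\frac1K\sum_k\mathbb Ee^{\lambda T_k}\ge e^{-2\lambda\epsilon}\,\frac{e^\lambda-1}\lambda.$$
Each term is at most $e^\lambda$. Hence a fixed positive fraction of the indices satisfy $\theta\,\mathbb Ee^{\lambda T_k}\ge1$.

For such an index, choose $\lambda_k\in(0,\lambda]$ with $\theta\,\mathbb Ee^{\lambda_kT_k}=1$. Write $\Sigma_j=T_k^{(1)}+\dots+T_k^{(j)}$, and let $\nu$ be the first $j$ with $\Sigma_j\ge\rho$. Let $\widetilde{\mathbb E}$ denote expectation after reweighting each step by $\theta e^{\lambda_kT_k}$. Under this law, $\nu$ is finite almost surely and $\Sigma_\nu\le\rho+1$.

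Only indices $j\ge\rho$ contribute to $\Psi(T_k,\rho)$, and $a_j\ge\theta^j$ for all of them once $r$ is large. Therefore
$$\Psi(T_k,\rho)\ge\sum_j\theta^j\,\mathbb P(\nu=j)=\widetilde{\mathbb E}\,e^{-\lambda_k\Sigma_\nu}\ge e^{-\lambda(\rho+1)}.$$
For large $K$, we may take $A$ to consist of at least $c'K$ such indices, where $c'>0$ does not depend on $K$, $r$ or the scheme. Thus $\mathcal R^*\ge c'e^{-\lambda(\rho+1)}$. Let $K,r\to\infty$, then $\epsilon\to0$, and finally $\lambda\downarrow\tau$. ∎

**Proof of (ii).** Fix $\gamma\in(0,1)$. By Hoeffding's inequality, a sum of at most $(2-\gamma)r$ copies of $U$ reaches $r$ with probability $e^{-\Omega(r)}$.

By (2), some index has $\mathbb ET_k\ge1/2-2\epsilon$. If $\epsilon$ is small in terms of $\gamma$, a sum of at least $(2+\gamma)r$ copies of this $T_k$ reaches $\rho$ with probability $1-e^{-\Omega(r)}$. Theorems 1 and 2, with $A=\{k\}$, give
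$$\big(1-e^{-\Omega(r)}\big)\sum_{j\ge(2+\gamma)r}a_j\ \le\ \mathcal R^*_{\max}\ \le\sum_{j\ge(2-\gamma)r}a_j+e^{-\Omega(r)}.$$
Divide by $\alpha(2r)^{-s}$, let $K,r\to\infty$, and then let $\gamma\to0$. ∎
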